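# A Momentum-Based Harmonic Sieve: Learning DNF in Almost Quadratic Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Jackson's Harmonic Sieve learns $s$-term DNF formulas on $n$ variables from membership queries under the uniform distribution. Its fastest known version takes time $\tilde O(ns^4/\epsilon)$, because each of about $s^2$ boosting rounds processes a batch of about $s^2/\epsilon$ points. We remove these large batches by treating boosting as a non-oblivious optimization problem and applying importance-weighted momentum recursively on random subspaces. The resulting momentum-based harmonic sieve (MBHS) runs in time $\tilde O(n)\,(s^2/\epsilon)^{1+o(1)}$. More generally, it learns thresholds of parities of weight $W$ in time $\tilde O(n)\,(W^2/\epsilon)^{1+o(1)}$, where the exponent of $W$ is optimal. It also agnostically learns functions of spectral norm $W$, including decision trees with $W$ leaves, in time $\tilde O(n)\,(W/\epsilon)^{2+o(1)}$. For the spectral-norm class, both exponents are optimal. All queries are non-adaptive, and the hypothesis is an explicit threshold of parities.

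## 1. Introduction

Learning DNF formulas is one of the oldest problems in computational learning theory. Jackson (1997) solved it in polynomial time under the uniform distribution with membership queries. He observed that an $s$-term DNF is a threshold of parities of weight $W=2s+1$, so under every distribution some parity has correlation at least $1/W$ with it. His Harmonic Sieve finds such a parity by Fourier search (Goldreich & Levin, 1989; Kushilevitz & Mansour, 1993) and combines the parities by boosting (Freund, 1995).

The running time was then reduced by Bshouty et al. (2004), who adapted the fast search of Levin (1993), by Klivans & Servedio (2003), and by Feldman (2007). To our knowledge, Feldman's bound $\tilde O(ns^4/\epsilon)$ has not been improved since. Its exponent is the sum of two contributions: boosting takes about $W^2$ rounds, and each round changes the distribution and repeats a search on about $W^2$ points. This leaves open whether the two costs must multiply, or whether strong learning is almost as cheap as one search.

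**Table 1.** Time to learn $s$-term DNF to error $\epsilon$ with membership queries under the uniform distribution. Our cost model is given in Section 2.1.

| Reference | Running time |
|---|---|
| Jackson (1997) | $\mathrm{poly}(n,s,1/\epsilon)$ |
| Bshouty et al. (2004); Klivans & Servedio (2003) | $\tilde O(ns^6/\epsilon^2)$ |
| Feldman (2007) | $\tilde O(ns^4/\epsilon)$ |
| MBHS (Theorem 2) | $\tilde O(n)\,(s^2/\epsilon)^{1+o(1)}$ |

Later work simplified the sieve without removing this cost. Kalai et al. (2009) and Feldman (2012) showed that the heavy Fourier coefficients of a DNF determine it approximately. Thus one search on the target suffices, but Feldman's reconstruction makes up to order $(s/\epsilon)^2$ further searches on its own hypotheses. For agnostic learning of decision trees, Gopalan et al. (2008) search once per step of a projected subgradient method, and the boosters of Kalai & Kanade (2009) and Feldman (2010) make $O(W^2/\epsilon^2)$ searches. Recent work on DNF has addressed other questions, such as distribution-free learning (Alman et al., 2025).

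A similar obstacle occurs in reinforcement learning. There the objective is *non-oblivious*: the sampling distribution moves with the parameter. Huang et al. (2020), building on Cutkosky & Orabona (2019), showed that this does not force a large batch at each iteration. They draw one sample, use importance weights to evaluate it under a second parameter as well, and feed the corrected gradient into a momentum recursion.

We pursue the same goal in boosting. Our method resembles theirs in form, with a different correction. Their second parameter is the previous iterate. That choice alone does not help here, since evaluating a hypothesis with $W^2$ terms on one fresh sample per round already costs $W^4$ in total. Our sample is a random subspace, on which the hypothesis can be tabulated by a fast transform. Our second parameter is produced by running the same momentum method inside the sample.

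### Contributions

1. We give an algorithm for $\ell_1$-regularized loss minimization over all $2^n$ parities. With penalty $\lambda$, it runs in time $\tilde O(n)\lambda^{-2-o(1)}$, almost the cost of one Fourier search at threshold $\lambda$ (Theorem 1).
2. We lower the exponent of $s$ for learning DNF from $4$ to $2+o(1)$ (Theorem 2).
3. We agnostically learn functions of spectral norm $W$ in time $\tilde O(n)(W/\epsilon)^{2+o(1)}$ (Theorem 3).
4. Standard lower-bound arguments show that this determines the exponent of $W$ for thresholds of parities, and both exponents for the agnostic problem (Theorem 4).

Several ingredients have precedents. The hyperbolic-sine link comes from exponentiated gradient methods (Kivinen & Warmuth, 1997). Predicting from a discounted sum with almost no risk of loss is due to Kapralov & Panigrahy (2011), and adding such predictors appears in Cutkosky (2019). Solving a regularized problem on each sample resembles minibatch-prox (Wang et al., 2017). Nested batches are used by Zhou et al. (2018), increasing penalties by Feldman et al. (2020), and random subspace restrictions by Hatami & Lovett (2013). Our decoding step is that of Levin (1993) and Bshouty et al. (2004). We prove each of these ingredients in the form that we need.

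### Notations

For $a,x\in\mathbb F_2^m$, let $\chi_a(x)=(-1)^{a\cdot x}$. Expectations over a cube are uniform. A real function $p$ has Fourier coefficients $\hat p(a)=\mathbb E[p\chi_a]$ and *spectral norm* $\|p\|_1=\sum_a|\hat p(a)|$. This norm bounds $\max|p|$ and does not increase under composition with an affine map. For a vector $g$ indexed by frequencies, we write $\langle g,p\rangle=\sum_a g(a)\hat p(a)$. Thus $\langle\hat r,p\rangle=\mathbb E[rp]$.

## 2. Background

### 2.1. Learning with Membership Queries

The learner may query $f:\mathbb F_2^n\to\{\pm1\}$ at any point. It outputs a classifier $h$ with error $\mathrm{err}(h)=\Pr_x[h(x)\ne f(x)]$. Its queries are *non-adaptive* if they do not depend on $f$.

We call $f$ a *threshold of parities of weight $W$* if some $p^*$ with $\|p^*\|_1\le W$ satisfies $fp^*\ge1$ everywhere. The indicator of a conjunction has spectral norm at most $1$. So for an $s$-term DNF, twice the sum of the term indicators minus one gives $W=2s+1$.

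Arithmetic on real numbers, including exponentiation, has unit cost, and we do not track rounding errors. Strings in $\mathbb F_2^n$ are processed bit by bit. The oracle answers at unit cost for the current contents of an $n$-bit register. If every query must instead be written from scratch, our bounds gain a factor $n$.

### 2.2. Boosting as a Non-Oblivious Problem

Let $\phi$ be a convex nonincreasing loss, and let $w=-\phi'$, using the right derivative. Boosting minimizes

$$F(p)=\mathbb E_x\,\phi\big(f(x)p(x)\big).$$

The negative gradient with respect to $\hat p(a)$ is $\mathbb E[w(fp)f\chi_a]$. Up to normalization, this is the correlation of $f$ with $\chi_a$ under the distribution with density proportional to $w(fp)$. That distribution moves with $p$, and $w(fp)$ is its importance weight on a uniform sample. A queried sample can therefore be re-evaluated under any other hypothesis without new queries.

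We measure progress by the envelopes

$$F_\gamma(p)=\min_q\big\{F(p+q)+\gamma\|q\|_1\big\}. \tag{1}$$

The function $F_\gamma(p)$ is convex in $p$ and nondecreasing in $\gamma$. It is small when $p$ can be repaired by a correction of small spectral norm. Our goal is to find $p$ with $F(p)\le F_\lambda(0)+\lambda$.

## 3. Momentum-Based Harmonic Sieve

The inputs are a penalty $\lambda$ and a power of two $\mu\in[\lambda,1]$, which serves as a variance bound. Set

$$K=\lceil\log_2(1/\lambda)\rceil,\quad \ell=\big\lceil\sqrt{K\log_2K}\,\big\rceil,\quad b=2^\ell,\quad \Lambda=\ell^2,\quad B=2^{\Lambda/8},\quad R=2\Lambda^2b^2 .$$

Thus $b$ and $R$ are subpolynomial in $1/\lambda$, while $B$ is superpolynomial. For $j\ge0$, set

$$\gamma_j=\mu b^{-j},\qquad \nu_j=b\gamma_j,\qquad G_j=\Lambda\nu_j,\qquad M_j=2^{m_j}=b^2\mu/\gamma_j^2 .$$

Let $J_*$ be the least $j\ge0$ with $\gamma_{j+1}\le\lambda$. Then $\gamma_{J_*}\ge\lambda$, so $J_*\le K/\ell$ and $M_{J_*}\le b^2\mu/\lambda^2$.

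Every level of the method uses the same momentum rule. Given a threshold $\nu$ and a gradient bound $G$, it sets $\beta=\nu^2/(4G^2)$ and $u_0=0$, and runs for $T=1/\beta$ iterations:

$$\hat q_t(a)=B^{-3}\sinh\big(u_{t-1}(a)/\nu\big),\qquad u_t=(1-\beta)u_{t-1}+\beta g_t. \tag{2}$$

Here $q_t$ is added to the hypothesis, and $g_t$ is the vector observed afterwards. As in Huang et al. (2020), the momentum weight is quadratic in the step scale, which here is $\nu/G$.

### 3.1. Importance-Weighted Momentum on a Subspace

Algorithm 1 receives tables of labels $f$ and predictions $z$ on $\mathbb F_2^{m_j}=\mathbb F_2^{m_{j-1}}\times\mathbb F_2^{2\ell}$. Fixing the last $2\ell$ coordinates gives one of $b^2$ *slices*. Each iteration samples a single slice.

**Algorithm 1.** $\mathrm{Sieve}_j(f,z)$

1. If $j=0$, find by bisection the least integer $\tau\in[0,3B]$ with $\mathbb E\,w(fz+\tau)\le3\nu_0$, and return $r=f\,w(fz+\tau)$. If there is no such integer, halt with failure.
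2. Otherwise, use rule (2) with $(\nu,G)=(\nu_j,G_{j-1})$, so that $T=4\Lambda^2b^2$. For $t=1,\dots,T$:
   - Tabulate $q_t$, and draw $\sigma_t\in\mathbb F_2^{2\ell}$ uniformly.
   - Compute $r_t=\mathrm{Sieve}_{j-1}\big(f(\cdot,\sigma_t),\,(z+q_t)(\cdot,\sigma_t)\big)$.
   - Form the importance-weighted extension $\tilde r_t(y,\sigma)=b^2\,\mathbf 1[\sigma=\sigma_t]\,r_t(y)$.
   - Let $g_t$ be the Fourier transform of $\tilde r_t$, and update $u_t$.
3. Return $r=\beta\sum_{t=1}^T\tilde r_t$.

The shift $\tau$ caps the total importance weight of a smallest table. It equals zero when $\mu=1$.

Given a hypothesis $p$ on $\mathbb F_2^n$ and a depth $J$, draw a uniform affine map $\alpha(y)=x+Ay$ from $\mathbb F_2^{m_J}$ to $\mathbb F_2^n$. Let $r=\mathrm{Sieve}_J(f\circ\alpha,p\circ\alpha)$. The *corrected gradient* is the descent direction

$$\bar g(a)=\mathbb E\,\mathbb E_y\big[r(y)\chi_a(\alpha(y))\big]=\mathbb E\big[\chi_a(x)\,\hat r(A^\top a)\big]. \tag{3}$$

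An ordinary gradient can have entries of constant size. We will show that every sample in (3) has entries of size at most $G_J$, and that $\bar g$ still points toward every good hypothesis.

### 3.2. Recovering the Corrected Gradient

Algorithm 2 finds the large entries of $\bar g$. It needs only relative accuracy $1/R$.

Let $\omega$ consist of $A$ and all slice choices in the recursion. For fixed $\omega$, the output $r$ is a deterministic function of $x$. Write $Y_\xi(x)=\hat r(\xi)/G_J$, and let $e_i$ be the $i$-th unit vector.

**Algorithm 2.** $\mathrm{Estimate}_J(p)$

1. Let $2^k$ be the least power of two that is at least $80R^2$. Let $L$ be the least odd integer that is at least $6\ln(2n)$.
2. Start with an empty list, and repeat $8R\Lambda$ times:
   - Draw $\omega$, a uniform linear map $H:\mathbb F_2^k\to\mathbb F_2^n$, and uniform points $x_1,\dots,x_L$.
   - For all $\xi\in\mathbb F_2^{m_J}$ and $\xi'\in\mathbb F_2^k$, evaluate $V_{\xi,\xi'}(x)=\mathbb E_y[Y_\xi(x+Hy)\chi_{\xi'}(y)]$ at all points $x_l$ and $x_l+e_i$.
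   - For each $(\xi,\xi')$, list the vector whose $i$-th bit is $1$ exactly when $V_{\xi,\xi'}(x_l)V_{\xi,\xi'}(x_l+e_i)<0$ for most $l$.
3. Draw $2R^2\Lambda$ fresh pairs $(\omega,x)$. For each listed $a$, let $g(a)$ be the empirical mean of $\chi_a(x)\hat r(A^\top a)$. Set all other entries to zero and return $g$.

One run of Algorithm 1 gives $Y_\xi(x)$ for all $\xi$ at once.

### 3.3. The Complete Learner

Algorithm 3 applies rule (2) to the corrected gradients. Stage $J$ turns a hypothesis that is good for $F_{\gamma_{J+1}}$ into one that is good for $F_{\gamma_J}$.

**Algorithm 3.** MBHS

1. Set $p=0$.
2. For $J=J_*,J_*-1,\dots,0$:
   - Restart rule (2) with $\nu=\gamma_{J+1}/(2\Lambda)$ and $G=G_J$. Then $G/\nu=R$, and there are $T_*=4R^2$ iterations.
   - For $t=1,\dots,T_*$, compute $q_t$, set $g_t=\mathrm{Estimate}_J(p+q_t)$, and update $u_t$.
   - Replace $p$ by $p+\beta\sum_tq_t$.
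3. Output $p$.

Since $\sinh0=0$, all vectors in Algorithm 3 are supported on listed frequencies and can be stored sparsely.

## 4. Convergence Analysis

This section states the guarantees. The proofs are in Appendix A.

**Assumption 1.** The loss $\phi:\mathbb R\to[0,\infty)$ is convex, nonincreasing and $1$-Lipschitz, with $\phi(0)\le1$. The weight $w$ can be evaluated in constant time.

**Assumption 2.** The loss is $\phi(z)=e^{-z}$ for $z\ge0$ and $\phi(z)=1-z$ for $z<0$.

Assumption 1 holds throughout. Assumption 2 is imposed only when $\mu<1$. It gives the MadaBoost weights $w(z)=\min\{1,e^{-z}\}$ (Domingo & Watanabe, 2000), which satisfy

$$w\le\phi,\qquad w(z+1)\ge w(z)/e. \tag{4}$$

Put $\kappa=\mu$ if $\mu<1$, and $\kappa=\infty$ if $\mu=1$.

We may assume that $\lambda$ is below any fixed absolute constant, since decreasing it to that constant only strengthens our conclusions. As $\Lambda/K\to\infty$, each quantity of size $2^{O(K)}$ in the analysis is then at most $B$.

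The first proposition says that a bounded function with small Fourier coefficients keeps them small on a random subspace, even though the subspace has few random bits.

**Proposition 1.** *Let $r:\mathbb F_2^n\to[-1,1]$ satisfy $\mathbb E|r|\le\mu$ and $\|\hat r\|_\infty\le\gamma\le\mu$. Let $N$ be a positive even integer, let $2^m\ge2^N\mu/\gamma^2$, and let $\alpha:\mathbb F_2^m\to\mathbb F_2^n$ be a uniform affine map. Then for every $\xi$,*
$$\mathbb E\big[\widehat{r\circ\alpha}(\xi)^N\big]\le(2\gamma)^N .$$

Define $D(z)=\max\{\|z\|_1,\,6\Lambda/\gamma_{J_*+1}\}$. For $j\le J_*$, call $z$ *admissible at depth $j$* if $D(z)(R+2)^j\le B$.

**Proposition 2.** *Let $p$ be admissible at depth $J$. Then the output $r$ in (3) always satisfies $\|\hat r\|_\infty\le G_J$. Moreover, for every $p^\circ:\mathbb F_2^n\to\mathbb R$,*
$$\min\{F_{\gamma_J}(p),\kappa\}\le F(p^\circ)+\langle\bar g,\,p^\circ-p\rangle+1/B. \tag{5}$$

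### 4.1. Convergence of MBHS

Write $\Gamma(x)=2^{O(\sqrt{\log x\,\log\log x})}$, with an absolute constant in the exponent. Note that $\Gamma(x)=x^{o(1)}$.

**Theorem 1.** *Let $0<\lambda\le1/20$. In each case below, Algorithm 3 makes non-adaptive queries and, with probability at least $1-\lambda$, outputs $p$ with*
$$F(p)\le\min_q\{F(q)+\lambda\|q\|_1\}+\lambda .$$

*(a) Under Assumption 1, with $\mu=1$, its running time is $n\log(2n)\,\lambda^{-2}\,\Gamma(1/\lambda)$.*

*(b) Under Assumption 2, suppose that we are given $v\in[\lambda,1]$ with $F_\lambda(0)\le v$. Let $\mu$ be the least power of two that is at least $\min\{1,4T_*v\}$. Then the running time is $n\log(2n)\,v\lambda^{-2}\,\Gamma(1/\lambda)$.*

*The number of parities in $p$ obeys the same bounds without the factor $n\log(2n)$.*

**Remark 1.** The hypothesis on $\mathbb F_2^n$ is updated only $(J_*+1)T_*=\lambda^{-o(1)}$ times. All other iterations take place on tables, and the more frequent an iteration is, the smaller its table.

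### 4.2. Learning DNF and Thresholds of Parities

**Theorem 2.** *Let $W\ge1$ and $0<\epsilon\le1/10$. Thresholds of parities of weight $W$ can be learned to error $\epsilon$, with probability at least $9/10$, from non-adaptive membership queries in time*
$$n\log(2n)\cdot\frac{W^2}{\epsilon}\cdot\Gamma(W/\epsilon).$$
*In particular, this holds for $s$-term DNF with $W=2s+1$.*

**Remark 2.** For $\epsilon\ge1/\mathrm{poly}(s)$, this improves the time bound of Feldman (2007) by a factor $s^{2-o(1)}$. His algorithm has the separate advantage that its number of queries is only polylogarithmic in $n$.

### 4.3. Agnostic Learning

Let $\mathrm{opt}_W$ be the least error of a $\{\pm1\}$-valued function of spectral norm at most $W$. Decision trees with $W$ leaves are such functions (Kushilevitz & Mansour, 1993).

**Theorem 3.** *Let $W\ge1$ and $0<\epsilon\le1/10$. For every $f$, a classifier of error at most $\mathrm{opt}_W+\epsilon$ can be found, with probability at least $9/10$, from non-adaptive membership queries in time*
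$$n\log(2n)\cdot\frac{W^2}{\epsilon^2}\cdot\Gamma(W/\epsilon).$$

### 4.4. Optimality of the Exponents

**Theorem 4.** *Let $W\ge2$, $0<\epsilon\le1/40$ and $2^n\ge W^2/\epsilon^3$. Even with adaptive queries and unlimited time, learning thresholds of parities as in Theorem 2 requires $\Omega(W^2)$ queries, and the task of Theorem 3 requires $\Omega(W^2/\epsilon^2)$ queries.*

**Remark 3.** These lower bounds concern the full classes. They do not show that the exponent $2$ is necessary for DNF formulas or for decision trees.

## 5. Conclusion

Recursive importance-weighted momentum removes the large batches from the Harmonic Sieve. Strong learning of thresholds of parities then costs almost the same as one Fourier search, and the optimal exponent of $W$ is $2$. The result is asymptotic, and the factor $\Gamma$ is large at practical sizes. We leave open whether $\Gamma$ can be made polylogarithmic and whether DNF formulas can be learned in subquadratic time.

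## A. Supplementary Materials

We first prove a Lyapunov inequality for the momentum rule and construct a dual certificate for the envelope.

**Lemma 1.** *Run rule (2) with $0<\nu\le\min\{1,G\}$. Let $t\le T$. Suppose that $g_1,\dots,g_t$ have entries in $[-G,G]$ and vanish outside a common set of at most $B$ frequencies. Define*
$$S_t=\beta\sum_{i\le t}\big(\langle g_i,q_i\rangle-\nu\|q_i\|_1\big).$$

*(i) We have $S_t\ge-3B^{-2}$.*

*(ii) We have $\|q_{t+1}\|_1\le(S_t+1)/\nu$.*

*(iii) If $t=T$ and $\|q_i\|_1\le B$ for all $i\le T+1$, then $\|\beta\sum_{i\le T}g_i\|_\infty\le\Lambda\nu$.*

*Proof.* Use the Lyapunov function
$$\Phi_i=B^{-3}\nu\sum_a\big(\cosh(u_i(a)/\nu)-1\big)\ge0 .$$
Fix $a$ in the common set, and put $z=u_{i-1}(a)/\nu$ and $\delta=\beta(g_i(a)-u_{i-1}(a))/\nu$. Since $|u_{i-1}(a)|\le G$, we have $\delta^2\le4\beta^2G^2/\nu^2=\beta\le1/4$. By Taylor's theorem,
$$\cosh(z+\delta)-\cosh z\le\delta\sinh z+\tfrac12\delta^2e^{1/2}\cosh z\le\delta\sinh z+\beta\big(|\sinh z|+1\big).$$
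Substituting for $\delta$ gives
$$\nu\big(\cosh(z+\delta)-\cosh z\big)\le\beta\big(g_i(a)\sinh z-\nu|\sinh z|\big)+\beta\nu\big((2-|z|)|\sinh z|+1\big).$$
We have $(2-|z|)|\sinh z|\le2$, because $\sinh z\le2z$ on $[0,2]$. Summing over $a$ and $i$, and using $\beta t\le1$, yields
$$\Phi_t\le S_t+3B^{-2}.$$
This proves (i). Since $|\sinh|\le\cosh$, we have $\|q_{t+1}\|_1\le\Phi_t/\nu+B^{-2}$, which proves (ii).

Under the hypothesis of (iii), $|\sinh(u_i(a)/\nu)|\le B^4$ for all $i\le T$. Hence $\|u_i\|_\infty\le\nu\ln(3B^4)\le\Lambda\nu/2$. The identity $\beta\sum_ig_i=u_T+\beta\sum_iu_{i-1}$ completes the proof. ∎

**Lemma 2.** *For every $p$ and $\gamma>0$, there are functions $\psi$ and $r^*=fw^*$ with $0\le w^*\le1$ such that*
$$\phi\big(f(x)(p(x)+\zeta)\big)\ge\psi(x)-r^*(x)\zeta\qquad\text{for all }x\text{ and all }\zeta\in\mathbb R, \tag{6}$$
*and*
$$\mathbb E\psi=\min\{F_\gamma(p),\kappa\},\qquad \mathbb Ew^*\le\mu,\qquad \|\widehat{r^*}\|_\infty\le\gamma .$$
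*In addition, if $F_\mu(p)<\kappa$, then $F_\mu(p)=F(p)$.*

*Proof.* The objective in (1) is finite, convex and coercive, so it has a minimizer $q^*$. The optimality conditions give weights $w^*(x)\in-\partial\phi\big(f(x)(p+q^*)(x)\big)\subseteq[0,1]$ such that $r^*=fw^*$ satisfies
$$\|\widehat{r^*}\|_\infty\le\gamma,\qquad \mathbb E[r^*q^*]=\gamma\|q^*\|_1. \tag{7}$$
Let $\psi=\phi(f(p+q^*))+r^*q^*$. Then (6) is the subgradient inequality, and $\mathbb E\psi=F_\gamma(p)$. This proves the first claim when $\mu=1$.

When $\mu<1$, property (4) gives $\mathbb Ew^*\le F(p+q^*)\le F_\gamma(p)$. If $F_\gamma(p)>\mu$, multiply $\psi$ and $w^*$ by $\mu/F_\gamma(p)$. Inequality (6) is preserved because $\phi\ge0$.

For the last claim, if $\mu=1$, then $F_1=F$ because $F$ is $1$-Lipschitz in the spectral norm. If $\mu<1$, take $\gamma=\mu$. Then $\|\widehat{r^*}\|_\infty\le\mathbb Ew^*\le F_\mu(p)<\mu$, so (7) forces $q^*=0$. ∎

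### A.1. Random Subspace Restrictions

*Proof of Proposition 1.* Let $y_1,\dots,y_N$ be independent and uniform in $\mathbb F_2^m$. Expanding the power gives
$$\mathbb E\big[\widehat{r\circ\alpha}(\xi)^N\big]\le\mathbb E_{y_1,\dots,y_N}\Big|\,\mathbb E_\alpha\prod_{i=1}^Nr(\alpha(y_i))\Big|. \tag{8}$$
Call an index $i$ *dependent* if $(1,y_i)$ lies in the linear span of the earlier vectors $(1,y_k)$. Given those vectors, this has probability at most $2^{N-m}$. So a prescribed set of $d$ indices is the set of dependent indices with probability at most $2^{(N-m)d}$.

Fix the points $y_i$. Let $I'$ be the set of dependent indices, let $d=|I'|$, and let $I$ be its complement. Put $X_i=\alpha(y_i)$. The variables $(X_k)_{k\in I}$ are independent and uniform. For $i\in I'$ we have $X_i=\sum_{k\in I}C_{ik}X_k$, where $C$ is a fixed binary matrix. Let $\rho\le d$ be its rank.

Regard $\Psi=\prod_{i\in I'}r(X_i)$ as a function of $(X_k)_{k\in I}$. Any $\rho$ linearly independent rows of $C$ give independent uniform variables $X_i$. Since $|r|\le1$ and $\mathbb Er^2\le\mu$, it follows that $\mathbb E\Psi^2\le\mu^\rho$.

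Expanding each factor shows that the Fourier transform of $\Psi$ is supported on
$$\mathcal S=\Big\{(a_k)_{k\in I}:\ a_k=\sum_{i\in I'}C_{ik}a_i'\ \text{ for some }(a'_i)_{i\in I'}\Big\}.$$
Choose $\rho$ columns that span the column space of $C$. The corresponding entries of a tuple in $\mathcal S$ determine the whole tuple. Applying Parseval's identity to these entries, and the bound $\gamma$ to the others, gives
$$\sum_{a\in\mathcal S}\prod_{k\in I}\hat r(a_k)^2\le\gamma^{2(N-d-\rho)}\mu^\rho .$$
By Plancherel's identity and the Cauchy–Schwarz inequality,
$$\Big|\mathbb E\Big[\Psi\prod_{k\in I}r(X_k)\Big]\Big|\le\gamma^{N-d-\rho}\mu^\rho\le\gamma^{N-d}(\mu/\gamma)^d .$$
Hence the right side of (8) is at most
$$\sum_{d=0}^N\binom Nd\big(2^{N-m}\mu/\gamma\big)^d\gamma^{N-d}=\big(\gamma+2^{N-m}\mu/\gamma\big)^N\le(2\gamma)^N.\qquad∎$$

We use the proposition with $N=2\ell$, $\gamma=\gamma_j$ and $m=m_j$. For any $r$ satisfying its hypotheses, Markov's inequality and a union bound over $\xi$ give
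$$\Pr\big[\|\widehat{r\circ\alpha}\|_\infty>\nu_j\big]\le M_j(2/b)^{2\ell}=M_jb^2B^{-16}\le B^{-10}. \tag{9}$$

### A.2. Analysis of Algorithm 1

**Lemma 3.** *Let $z$ be admissible at depth $j$. For every choice of slices, $\mathrm{Sieve}_j(f,z)$ does not fail, and its output $r$ satisfies*
$$\|\hat r\|_\infty\le G_j,\qquad \mathbb E[rz]\le1+3jB^{-2}\le2 .$$
*Every recursive call is admissible, and every correction $q_t$ has $\|q_t\|_1\le B$.*

*Proof.* We use induction on $j$.

Let $j=0$. If $\mu=1$, then $\tau=0$ qualifies. If $\mu<1$, then $|z|\le B$, so $\tau=\lceil2B\rceil$ makes every weight at most $e^{-B}\le\nu_0$. Thus the search succeeds, and $\|\hat r\|_\infty\le3\nu_0\le G_0$. By convexity, at every point,
$$rz\le w(fz+\tau)\,(fz+\tau)\le\phi(0)-\phi(fz+\tau)\le1 .$$

Let $j\ge1$. We show by induction on $t$ that $\|q_t\|_1\le(R+1)D(z)$ for all $t\le T+1$. This holds for $q_1=0$.

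Suppose that it holds up to $t\le T$. For each $i\le t$, we then have $D(z+q_i)\le(R+2)D(z)$, so the $i$-th recursive call is admissible. Each entry of $g_i$ is, up to sign, a Fourier coefficient of $r_i$. The induction on $j$ therefore gives
$$\|g_i\|_\infty\le G_{j-1},\qquad \langle g_i,z+q_i\rangle\le1+3(j-1)B^{-2}. \tag{10}$$
It follows that $S_t\le2+G_{j-1}\|z\|_1$. By Lemma 1(ii),
$$\|q_{t+1}\|_1\le3/\nu_j+\Lambda b\|z\|_1\le(R+1)D(z).$$
This completes the induction on $t$.

Admissibility gives $(R+1)D(z)\le B$, so Lemma 1(iii) yields $\|\hat r\|_\infty\le\Lambda\nu_j=G_j$. Finally, by (10) and Lemma 1(i),
$$\mathbb E[rz]=\beta\sum_t\langle g_t,z+q_t\rangle-\beta\sum_t\langle g_t,q_t\rangle\le1+3jB^{-2}.\qquad∎$$

*Proof of Proposition 2.* The first claim follows from Lemma 3, since $\|p\circ\alpha\|_1\le\|p\|_1$.

For the second, take $\psi$ and $r^*=fw^*$ from Lemma 2 with $\gamma=\gamma_J$. They do not depend on the randomness of the run. Each call in the recursion tree works on the restriction of $\alpha$ to a nested slice. The slices are independent of $\alpha$, so each such restriction is itself a uniform affine map.

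Write $\mathrm{avg}$ for the uniform average over all leaves of the tree and all entries of their tables. At one such entry, let $x\in\mathbb F_2^n$ be the underlying point. Let $q^{(j)}$ be the value there of the correction passed down by the ancestor at level $j\ge1$, and put $q^{(0)}=\tau f(x)$. With $Q=\sum_{j=0}^Jq^{(j)}$, the leaf returns the value
$$r_0=f(x)\,w\big(f(x)(p(x)+Q)\big).$$
Convexity and (6) give, at $x$,
$$\phi(fp^\circ)\ge\phi\big(f(p+Q)\big)-r_0(p^\circ-p-Q)\ge\psi-r_0(p^\circ-p)+(r_0-r^*)Q .$$
Each $x$ is marginally uniform. The importance weights in Algorithm 1 ensure that $\mathrm{avg}[r_0\,\pi(x)]=\mathbb E_y[r(y)\pi(\alpha(y))]$ for every function $\pi$. Taking averages and expectations, we obtain
$$\min\{F_{\gamma_J}(p),\kappa\}\le F(p^\circ)+\langle\bar g,p^\circ-p\rangle-\sum_{j=0}^J\mathbb E\,\mathrm{avg}\big[(r_0-r^*)q^{(j)}\big]. \tag{11}$$
We show that every term of the sum is at least $-4B^{-2}$.

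*Levels $j\ge1$.* Fix a call at level $j$, with affine map $\alpha'$. The average of $r_0q^{(j)}$ over its leaves is exactly $\beta\sum_t\langle g_t,q_t\rangle$.

For the term with $r^*$, condition on $\alpha$ and on all slices drawn before iteration $t$ of this call. This fixes $\alpha'$ and $q_t$. A uniform entry of any leaf below the $t$-th child is then a uniform entry of the call's table. So the conditional mean of the average of $r^*q^{(j)}$ below that child is
$$\big\langle\widehat{r^*\circ\alpha'},\,q_t\big\rangle\le\nu_j\|q_t\|_1+B\cdot\mathbf 1\big[\|\widehat{r^*\circ\alpha'}\|_\infty>\nu_j\big].$$
Here we used $|r^*|\le1$ and $\|q_t\|_1\le B$. Since $\|\widehat{r^*}\|_\infty\le\gamma_J\le\gamma_j$, inequality (9) bounds the unconditional probability of the last event. Thus the expected average of $(r_0-r^*)q^{(j)}$ below this call is at least $\mathbb ES_T-B^{-9}$. By Lemma 1(i), this is at least $-4B^{-2}$.

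*Level $0$.* At a leaf, the average of $(r_0-r^*)q^{(0)}$ is $\tau$ times the difference between the means of $w(fz+\tau)$ and $w^*$ on its table. This vanishes if $\tau=0$.

If $\tau\ge1$, the minimality of $\tau$ and (4) show that the first mean exceeds $3\nu_0/e>\nu_0$. All Fourier coefficients of $w^*$ are at most $\mathbb Ew^*\le\mu=\gamma_0$ in absolute value. So (9), applied to $w^*$, shows that the second mean exceeds $\nu_0$ with probability at most $B^{-10}$. The expectation is therefore at least $-3B^{-9}$.

Since $4(J+1)B^{-2}\le1/B$, inequality (11) implies (5). ∎

### A.3. Analysis of Algorithms 2 and 3

**Lemma 4.** *The output $g$ of $\mathrm{Estimate}_J(p)$ has at most $M_Jb^{O(1)}$ nonzero entries. If $p$ is admissible at depth $J$, then $\|g\|_\infty\le G_J$, and $\|g-\bar g\|_\infty\le G_J/R$ with probability at least $1-B^{-9}$.*

*Proof.* The list has at most $8R\Lambda M_J2^k=M_Jb^{O(1)}\le B$ elements. Proposition 2 gives $|Y_\xi|\le1$, and hence $\|g\|_\infty\le G_J$.

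Call $a$ *heavy* if $|\bar g(a)|>G_J/R$. Fix a heavy $a$ and one repetition of Step 2. Put $\xi=A^\top a$, $\xi'=H^\top a$ and $\theta=1/(2R)$.

By (3), we have $\bar g(a)/G_J=\mathbb E_\omega\widehat{Y_\xi}(a)$. So $|\widehat{Y_\xi}(a)|\ge\theta$ with probability at least $\theta$ over $\omega$. Fix such an $\omega$. Then
$$V_{\xi,\xi'}=\widehat{Y_\xi}(a)\chi_a+E,\qquad E=\sum_{a'\ne a:\ H^\top a'=H^\top a}\widehat{Y_\xi}(a')\chi_{a'} .$$
Each $a'\ne a$ enters this sum with probability $2^{-k}$. By Parseval's identity and Markov's inequality, with probability at least $1/2$ over $H$,
$$\mathbb E_xE(x)^2\le2^{1-k}\le\theta^2/10 .$$
For such an $H$, we have $\Pr_x[|E(x)|\ge\theta]\le1/10$. So $V_{\xi,\xi'}(x)V_{\xi,\xi'}(x+e_i)$ has sign $(-1)^{a_i}$ with probability at least $4/5$. By Hoeffding's inequality, all $n$ majority votes are correct with probability at least $1-ne^{-0.18L}\ge1/2$.

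One repetition therefore lists $a$ with probability at least $1/(8R)$. It lists at most $M_J2^k$ vectors, so there are at most $8RM_J2^k\le B$ heavy vectors. The probability that some heavy vector is never listed is at most $Be^{-\Lambda}$.

In Step 3, Hoeffding's inequality shows that each estimate errs by more than $G_J/R$ with probability at most $2e^{-\Lambda}$. The total failure probability is at most $3Be^{-\Lambda}\le B^{-9}$. ∎

*Proof of Theorem 1.* Call an execution of Algorithm 2 *good* if its error is at most $G_J/R$, which is the threshold $\nu$ of stage $J$. By Lemma 4, all vectors in Algorithm 3 are supported on a common set of size $P\le M_{J_*}b^{O(1)}\le B$.

**Admissibility.** We show that, as long as all earlier executions are good, the next one has an admissible input.

Suppose that stage $J$ starts from $p$ with $D(p)\le D(0)(R+2)^{J_*-J}$, which is true of the first stage. Since $\log_2R=O(\ell)$ and $J_*\le K/\ell$, we have $D(0)(R+2)^{J_*+1}=2^{O(K)}\le B$. So $p+q_t$ is admissible at depth $J$ whenever $\|q_t\|_1\le(R+1)D(p)$.

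Consider a good execution on such an input, and let $\bar g_t$ be the corrected gradient there. Inequality (5) with $p^\circ=0$ gives
$$\langle g_t,q_t\rangle-\nu\|q_t\|_1\le\langle\bar g_t,q_t\rangle\le F(0)+1/B-\langle\bar g_t,p\rangle\le2+G_J\|p\|_1 .$$
Starting from $q_1=0$, Lemma 1(ii) now gives inductively
$$\|q_{t+1}\|_1\le3/\nu+R\|p\|_1\le(R+1)D(p).$$
Consequently, the output of the stage has $D$-value at most $(R+2)D(p)$, as the next stage requires.

By Lemma 4, all executions are good with probability at least $1-(J_*+1)T_*B^{-9}\ge1-\lambda$. Assume this event from now on.

**Progress in one stage.** For any $q$, apply (5) at $p+q_t$ with $p^\circ=p+q$. Since $\|g_t-\bar g_t\|_\infty\le\nu$,
$$\min\{F_{\gamma_J}(p+q_t),\kappa\}\le F(p+q)+\langle g_t,q\rangle+\nu\|q\|_1-\big(\langle g_t,q_t\rangle-\nu\|q_t\|_1\big)+1/B .$$
Average over $t$, and use Lemma 1(i) and (iii) together with $(\Lambda+1)\nu\le\gamma_{J+1}$. Minimizing over $q$ gives
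$$\frac1{T_*}\sum_{t=1}^{T_*}\min\{F_{\gamma_J}(p+q_t),\kappa\}\le F_{\gamma_{J+1}}(p)+2/B. \tag{12}$$
If the right side is less than $\kappa/T_*$, then every minimum on the left is attained by its first argument. Convexity then gives
$$F_{\gamma_J}\Big(p+\beta\sum_tq_t\Big)\le F_{\gamma_{J+1}}(p)+2/B. \tag{13}$$

**Combining the stages.** Initially $F_{\gamma_{J_*+1}}(0)\le F_\lambda(0)$, and $2(J_*+1)/B\le\lambda$. By induction on the stages, the right side of (12) is always at most $F_\lambda(0)+\lambda$. Indeed, this bound is less than $\kappa/T_*$, so (13) applies at every stage: if $\mu=1$ then $\kappa=\infty$, and otherwise
$$F_\lambda(0)+\lambda\le2v<\mu/T_* .$$
The final hypothesis thus satisfies $F_\mu(p)\le F_\lambda(0)+\lambda<\kappa$. By Lemma 2, $F(p)=F_\mu(p)$.

**Running time.** Let $C_j$ be the cost of $\mathrm{Sieve}_j$ on given tables. Bisection gives $C_0=O(\Lambda M_0)$. With the fast Walsh–Hadamard transform,
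$$C_j\le4\Lambda^2b^2\big(C_{j-1}+O(\Lambda M_j)\big).$$
Since $M_j=b^2M_{j-1}$, we get $C_J\le M_J(4\Lambda^2)^Jb^{O(1)}$. Moreover,
$$J\log_2(4\Lambda^2)=O\big(K\log K/\ell\big)=O(\ell),$$
so $C_J\le M_Jb^{O(1)}$.

Algorithm 3 executes Algorithm 2 a total of $b^{O(1)}$ times. Each execution runs $\mathrm{Sieve}_J$ at most $n\log(2n)\,b^{O(1)}$ times. It remains to account for preparing the tables and processing the lists.

In one repetition of Step 2, first compute $A^\top a$, $H^\top a$ and all $\chi_a(x_l)$ for each frequency $a$ of the hypothesis. This costs $nP\log(2n)\,b^{O(1)}$. At a base point $x=x_l+Hy+e_i$, we have
$$\chi_a(x)=\chi_a(x_l)\,\chi_{H^\top a}(y)\,(-1)^{a_i}.$$
So its table of predictions is obtained by adding $\hat p(a)\chi_a(x)$ into position $A^\top a$ for every $a$ and applying one fast transform. This costs $(P+M_J)b^{O(1)}$ per table.

For the labels, write each point $x_l+Hy+Ay'$ once. Then query it and its $n$ neighbors by flipping one bit at a time. This costs $nM_J\log(2n)\,b^{O(1)}$ per repetition, and so does computing the votes. Step 3 and the merging of sparse vectors cost $n(P+M_J)b^{O(1)}$.

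The total time is therefore
$$n\log(2n)\,M_{J_*}b^{O(1)}\le n\log(2n)\,\mu\lambda^{-2}b^{O(1)}.$$
We have $b^{O(1)}=\Gamma(1/\lambda)$, and $\mu\le8T_*v$ in case (b). This gives both time bounds, and the bound on $P$ gives the number of parities. The query points depend only on the random bits, so the queries are non-adaptive. ∎

### A.4. Learning Guarantees and Lower Bounds

*Proof of Theorem 2.* Use the loss of Assumption 2, and set
$$\lambda=\frac{\epsilon}{4W\ln(4/\epsilon)} .$$
Let $fp^*\ge1$ and $\|p^*\|_1\le W$. Then $q=\ln(4/\epsilon)\,p^*$ satisfies $F(q)\le\epsilon/4$ and $\lambda\|q\|_1\le\epsilon/4$. So Theorem 1(b) applies with $v=\epsilon/2$, and returns $p$ with $F(p)\le\epsilon$ in the stated time. Since $\phi(z)\ge1$ for $z\le0$, we have $\mathrm{err}(\mathrm{sign}\,p)\le F(p)$. ∎

*Proof of Theorem 3.* Use $\phi(z)=\max\{0,1-z\}$ and $\lambda=\epsilon/(4W)$. Every $\{\pm1\}$-valued $c$ has $F(c)=2\,\mathrm{err}(c)$. So Theorem 1(a) gives $F(p)\le2\,\mathrm{opt}_W+\epsilon/2$ with probability at least $39/40$.

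We round as in Kalai et al. (2008). Let $k=\lceil8/\epsilon\rceil$. For $1\le i\le k$, put $\theta_i=-1+(2i-1)/k$ and $h_i=\mathrm{sign}(p-\theta_i)$. At any $x$, the fraction of these classifiers that err is at most $\phi(f(x)p(x))/2+1/k$. Hence some $h_i$ has error at most $\mathrm{opt}_W+3\epsilon/8$.

To select one, tabulate $f$ and $p$ on a uniform affine map with $O(\epsilon^{-2})$ table entries, as in the proof of Theorem 1. Sorting the predictions gives all $k$ empirical errors. The points are pairwise independent, so by Chebyshev's inequality each estimate is within $\epsilon/4$ with probability at least $3/4$.

Take medians over $O(\log k)$ independent maps. With probability at least $19/20$, all medians are within $\epsilon/4$. The classifier with the smallest median then has error at most $\mathrm{opt}_W+\epsilon$. This step is non-adaptive and fits within the time bound. ∎

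*Proof of Theorem 4.* Choose $d=2^k$ with $W^2/2<d\le W^2$. The first $k$ bits divide the cube into $d$ blocks. Let $c$ take an independent uniform sign on each block. By the Cauchy–Schwarz inequality, $\|c\|_1\le\sqrt d\le W$.

For the first claim, let $f=c$, which has weight at most $W$. After at most $d/2$ queries, at least half of the blocks are unseen, so the expected error is at least $1/4$. A successful learner has expected error at most $\epsilon+1/10<1/4$.

For the second claim, put $\delta=20\epsilon\le1/2$. Given $c$, draw the values $f(x)$ independently with mean $\delta c(x)$. Suppose that a successful learner makes at most $Q\le d/(6\delta^2)$ queries and outputs $h$. Let $\Delta=\Pr_x[h(x)\ne c(x)]$.

Let $N_i$ be the number of distinct queries in block $i$. For fixed $c$, flipping its sign on that block changes the law of the transcript by a KL divergence of
$$\delta\ln\frac{1+\delta}{1-\delta}\cdot\mathbb E[N_i\mid c]\le3\delta^2\,\mathbb E[N_i\mid c].$$
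Apply Pinsker's inequality, average over $i$ and $c$, and use Jensen's inequality. This gives
$$\mathbb E\Delta\ge\frac12-\frac12\sqrt{\frac{3\delta^2Q}{2d}}\ge\frac14. \tag{14}$$

On the other hand,
$$\mathrm{err}(h)-\mathrm{err}(c)-\delta\Delta=2^{-n}\sum_{x:\,h(x)\ne c(x)}\big(f(x)c(x)-\delta\big).$$
The queried points contribute at most $2Q2^{-n}\le\epsilon/2$ in absolute value. Given $c$, the transcript and $h$, the contribution of the other points has mean zero and variance at most $2^{-n}$. It exceeds $\epsilon/2$ in absolute value with probability at most $4\epsilon^{-2}2^{-n}\le1/40$.

When the learner succeeds, $\mathrm{err}(h)\le\mathrm{err}(c)+\epsilon$. So with probability at least $7/8$, we have $\Delta\le2\epsilon/\delta=1/10$. Thus $\mathbb E\Delta\le1/10+1/8<1/4$, contradicting (14). The learner must therefore make more than $d/(6\delta^2)=\Omega(W^2/\epsilon^2)$ queries. ∎
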